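\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dz}[1]{\|#1\|_{\Z}}

\begin{document}

\title[Moderate deviation principle]
{Moderate deviation principle for linear Markov chain with finite-valued
noise. Non-Lipschitz summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_n=AX_{n-1}+\xi_n$, where $A$ is stable and invertible and the i.i.d.
noise is nonconstant and takes finitely many values. We ask which moduli of
continuity of a centered function $H$ guarantee the MDP for
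$$
S^\alpha_n=\frac1{n^\alpha}\sum_{i=1}^nH(X_{i-1}),\quad \tfrac12<\alpha<1 .
$$
For every such chain, the modulus $|\log r|^{-\gamma}$ does so if and only if
$\gamma>\frac12$. On the finer scale $|\log r|^{-1/2}(\log|\log r|)^{-b}$ the
answer depends on the entropy $h$ of the noise and on the arithmetic of $A$.
For a scalar $A=a>0$ and almost every choice of three or more noise values, the
exact condition is $b>1$ if $a<\min(e^{-h},\frac12)$; it is $b>\frac12$ if
$a\in(e^{-h},\frac12)$ is algebraic; and it is $b>0$ for almost every
$a\in(e^{-h},1)$. The sufficient condition of Dedecker, Merlev\`ede, Peligrad
and Utev is thus necessary in the first case and can be weakened in the other
two.
\end{abstract}
\maketitle

\section{Introduction and discussion}

Let $(X_n)_{n\ge0}$ be the Markov chain in $\R^d$ given by
\begin{equation}\label{chain}
X_n=AX_{n-1}+\xi_n,
\end{equation}
with i.i.d. $\xi_n$ and a matrix $A$ of spectral radius less than one. Denote
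by $\mu$ its invariant measure. For a real function $H$ with
$\mu H:=\int H\,d\mu=0$ and for $\frac12<\alpha<1$, put
$$
S^\alpha_n=\frac1{n^\alpha}\sum_{i=1}^nH(X_{i-1}).
$$
The moderate deviation principle (MDP) with the rate of speed
$n^{-(2\alpha-1)}$ and a quadratic rate function amounts to
\begin{equation}\label{mdp}
\lim_{n\to\infty}\frac1{n^{2\alpha-1}}\log P_x(\pm S^\alpha_n>y)
=-\frac{y^2}{2B},\quad y>0.
\end{equation}
Here $P_x$ refers to $X_0=x$, $0\le B<\infty$, and the limit is $-\infty$ if
$B=0$.

Delyon, Juditsky and Liptser \cite{DJL} proved \eqref{mdp} for Lipschitz $H$
when the noise has an exponential moment. Their theorem asks for no smoothness
of the noise distribution. For irreducible geometrically ergodic chains, bounded
measurable $H$ are already allowed (de Acosta and Chen \cite{AC}). With discrete
noise, however, \eqref{chain} need not even be strongly mixing (Andrews
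\cite{An}), and the regularity of $H$ has to do the work. In this paper we study
how much regularity is needed when the noise takes finitely many values.

Let $\omega$ be a modulus of continuity of $H$ and write
$\omega_n=\omega(e^{-n})$. For bounded noise, Dedecker, Merlev\`ede, Peligrad
and Utev \cite{DMPU} replaced the Lipschitz condition by
\begin{equation}\label{T1}
\sum_n\frac{\omega_n}{\sqrt n}<\infty. \tag{T1}
\end{equation}
The same test appears in the Cram\'er-type refinement of Fan \cite{Fan}, and it
is the weakest condition on $\omega$ that we know of. Counterexamples to limit
theorems for dependent sequences, such as those of Peligrad and Utev \cite{PU}
and Tsirelson \cite{Ts}, use processes built for the purpose. Here the chain is
prescribed, and only $H$ may be chosen.

It turns out that there is no single optimal test. Besides \eqref{T1}, two
successively weaker ones occur:
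\begin{gather}
\sum_n\omega_n^2<\infty, \tag{T2}\label{T2}\\
\sum_{n\ge2}\frac{\omega_n^2}{\log n}<\infty. \tag{T3}\label{T3}
\end{gather}
For invertible $A$ and nonconstant finite-valued noise, we show that \eqref{T3}
is always necessary, and that \eqref{T2} is necessary if the eigenvalues of $A$
are algebraic. We then give three classes of scalar chains for which
\eqref{T1}, \eqref{T2} and \eqref{T3}, respectively, are necessary and
sufficient. For the third class we assume a monotonicity property of $\omega$.

The reason for three answers is as follows. Suppose that the chain remembers the
oscillations of $H$ at the scale $e^{-L}$ for $T$ steps. These oscillations then
contribute about $\omega_L\sqrt T$ to $\sqrt B$. If the past noise can be read
from the present state, then $T\asymp L$ and the contributions of $L=2^j$ can be
aligned. This gives \eqref{T1}. If the noise has too much entropy to be read,
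the contributions are typically almost orthogonal, and $T$ is the time during
which a frequency of size $e^L$ can stay in resonance with the noise. This time
is of order $L$ for an algebraic coefficient and of order $L/\log L$ for a
typical one, which gives \eqref{T2} and \eqref{T3}.

Several of our tools are borrowed. Splitting a self-similar measure into a
factor with a density or full dimension and a factor with Fourier decay is the
idea of Shmerkin \cite{Sh} and of Shmerkin and Solomyak \cite{SS}. Section
\ref{sec-ver2} is a version of the Erd\H os--Kahane argument (compare
\cite[Section 3]{SS}). The passage from near-integer geometric progressions to
linear recurrences goes back to Pisot \cite{Pi}. The Appendix uses the counting
idea of Dubickas and Konyagin \cite{DK} and a variant of Mahler's discriminant
inequality \cite{Ma}.

\section{Formulation of main result}

We work under two assumptions.

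\begin{assumption}\label{A1}
Every eigenvalue $\lambda$ of $A$ satisfies $0<|\lambda|<1$.
\end{assumption}

\begin{assumption}\label{A2}
$\xi_1$ takes distinct values $u_1,\dots,u_J$, $J\ge2$, with positive
probabilities $p_1,\dots,p_J$.
\end{assumption}

A \emph{modulus} is a continuous, concave, nondecreasing function
$\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We write
$H\in C^\omega$ if $|H(x)-H(y)|\le C\omega(|x-y|)$ for some $C$.

Call $\omega$ \emph{admissible} if for each $H\in C^\omega$ with $\mu H=0$ there
is $B<\infty$ such that \eqref{mdp} holds for all $\alpha\in(\frac12,1)$ and all
$x$. Call $\omega$ \emph{forbidden} if there is a bounded $H\in C^\omega$ with
$\mu H=0$ such that
\begin{equation}\label{fail}
\varlimsup_{n\to\infty}\frac1{n^{2\alpha-1}}\log P_x(S^\alpha_n>y)=0
\quad\text{for all }\alpha\in(\tfrac12,1),\ x\in\R^d,\ y>0 .
\end{equation}
Such an $H$ violates exponential tightness. So it obeys no MDP at this speed
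with any good rate function.

\begin{theorem}\label{th1}
Under Assumptions \ref{A1} and \ref{A2}, every modulus violating \eqref{T3} is
forbidden. If the eigenvalues of $A$ are algebraic numbers, every modulus
violating \eqref{T2} is forbidden.
\end{theorem}

Combined with \cite{DMPU}, this shows that, for every such chain, a modulus
equal to $|\log r|^{-\gamma}$ near zero is admissible if $\gamma>\frac12$ and
forbidden if $0<\gamma\le\frac12$.

Now let $d=1$ and $A=a\in(0,1)$. Fix $J\ge3$ and $p_1,\dots,p_J$, put
$h=-\sum p_i\log p_i$, and regard $u=(u_1,\dots,u_J)\in\R^J$ as a parameter.
``Almost every'' refers to Lebesgue measure.

\begin{theorem}\label{th2}
{\rm 1)} For every $a<\min(e^{-h},\frac12)$ and almost every $u$, a modulus is
admissible if and only if it satisfies \eqref{T1}.

{\rm 2)} For every algebraic $a\in(e^{-h},\frac12)$ and almost every $u$, a
modulus is admissible if and only if it satisfies \eqref{T2}.

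{\rm 3)} For almost every $a\in(e^{-h},1)$ and almost every $u$, a modulus with
eventually monotone $\sqrt n\,\omega_n$ is admissible if and only if it
satisfies \eqref{T3}.

In each case, a modulus violating the test is forbidden.
\end{theorem}

\begin{remark}
We point out that:

- the exceptional sets do not depend on $\omega$;

- for $\omega(r)=|\log r|^{-1/2}(\log|\log r|)^{-b}$ near zero, the three tests
read $b>1$, $b>\frac12$ and $b>0$;

- the sufficiency in 2) is proved for every $a\in(e^{-h},\frac12)$;

- we do not determine the exact test for two-valued noise and typical
$a>\frac12$. Explicit two-valued cases are solved in Section \ref{sec-ex}.
\end{remark}

\section{Preliminaries}

\subsection{The stationary chain}\label{sec-stat}
Below, $C$ and $c$ are positive constants which may change from line to line and
do not depend on the running indices. The symbol $^*$ denotes transposition,
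$|\cdot|$ the Euclidean norm, and $\dz{y}$ the distance from $y$ to $\Z$. Fix
$\varrho<1$ with $\|A^n\|\le C\varrho^n$.

The symbols $P$ and $E$ refer to the bounded stationary chain
$X_n=\sum_{k\ge0}A^k\xi_{n-k}$, $n\in\Z$. Put $P^nF(x)=E_xF(X_n)$ and
$$
\Sigma_n(F)=\sum_{i=1}^n\big(F(X_{i-1})-\mu F\big),\qquad
B(F)=\sum_{n\in\Z}\cov\big(F(X_0),F(X_n)\big).
$$
Since $\Lip(P^nF)\le C\varrho^n\Lip(F)$,
\begin{equation}\label{lipcov}
|\cov(G(X_0),F(X_n))|\le C\|G\|_\infty\Lip(F)\varrho^n,\quad n\ge0 .
\end{equation}
Hence, on Lipschitz functions, $B(F)=\lim n^{-1}E\Sigma_n^2(F)$ and $\sqrt B$ is
a seminorm.

We use the following special case of \cite[Proposition 12]{DMPU}.

\smallskip\noindent
{\bf Dedecker--Merlev\`ede--Peligrad--Utev Theorem.} {\it Let $H\in C^\omega$,
where $\omega$ satisfies \eqref{T1}. If $b_n/\sqrt n\to\infty$ and $b_n/n\to0$,
then}
\begin{equation}\label{dmpu}
\lim_{n\to\infty}\frac n{b_n^2}\log P\big(\pm\Sigma_n(H)>yb_n\big)
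=-\frac{y^2}{2B(H)},\quad y>0 .
\end{equation}

Suppose that $H\in C^\omega$ and $\omega_n=o(n^{-1/2})$. Drive the stationary
chain and the chain started at $x$ by the same noise. The two sums then differ
by at most $C\sum_{k<n}\omega(C\varrho^k)=o(\sqrt n)$, locally uniformly in $x$.
So \eqref{mdp} need only be checked under $P$. By monotonicity, each of
\eqref{T1} and \eqref{T2} implies $\omega_n=o(n^{-1/2})$. In particular,
\eqref{T1} implies admissibility.

\subsection{Scenario for failure}
Let $T_j$ stand for either $2^j$ or $2^j/j$, with $T_0=1$, and put
$c_j=\omega_{2^j}-\omega_{2^{j+1}}$. We have $\omega_{2^j}=\sum_{l\ge j}c_l$ and
$T_j/T_l\le C2^{-(l-j)/2}$ for $l\ge j$. So $(\sqrt{T_j}\,c_j)$ lies in $\ell^1$,
or in $\ell^2$, if and only if $(\sqrt{T_j}\,\omega_{2^j})$ does. By Cauchy
condensation, \eqref{T1}, \eqref{T2} and \eqref{T3} are equivalent to the
convergence of, respectively,
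\begin{equation}\label{dyadic}
\sum_j2^{j/2}c_j,\qquad \sum_j2^jc_j^2,\qquad \sum_j\frac{2^j}{j}\,c_j^2 .
\end{equation}

\begin{lemma}\label{hump}
Let functions $F_j$, $j\ge j_0$, satisfy
\begin{equation}\label{Fj}
|F_j|\le1,\qquad \Lip(F_j)\le\exp(2^{j-1}).
\end{equation}
If $B$ is unbounded on the finite sums $\sum_j\pm c_jF_j$, then $\omega$ is
forbidden.
\end{lemma}

\begin{proof}
Put $\|G\|_\omega=\|G\|_\infty+\sup_{x\ne y}|G(x)-G(y)|/\omega(|x-y|)$. Consider
the increment of one of these sums over a distance $r$. The terms with
$\exp(-2^j)\le r$ contribute at most $2\omega(r)$, by telescoping. By concavity,
each of the other terms contributes at most
$$
\omega_{2^j}\exp(2^{j-1})\,r\le\omega(r)\exp(-2^{j-1}).
$$
So the sums are bounded in $\|\cdot\|_\omega$. After centering and scaling we get
centered Lipschitz functions with arbitrarily small norm and arbitrarily large
$B$.

Set $n_0=1$. Given $G_1,\dots,G_{k-1}$ and $n_{k-1}$, choose a centered
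Lipschitz $G_k$ such that
$$
\|G_k\|_\omega\le2^{-k}/n_{k-1},\qquad B(H_k)\ge k(k+2)^2,
$$
where $H_k=G_1+\dots+G_k$. Relation \eqref{dmpu} holds for every sequence $b_n$
in its range. Hence it holds for $b_n=n^\alpha$ uniformly in $\alpha$ on compact
subsets of $(\frac12,1)$. Apply it to $H_k$ with $y=k+2$. We find $n_k>n_{k-1}$
such that
$$
P_x\big(\Sigma_{n_k}(H_k)>(k+1)n_k^\alpha\big)\ge\exp(-n_k^{2\alpha-1}/k)
$$
whenever $|x|\le k$ and $\frac12+\frac1k\le\alpha\le1-\frac1k$.

The function $H=\sum_kG_k$ is bounded, centered and in $C^\omega$. Moreover,
$n_k\|H-H_k\|_\infty\le1$. This gives \eqref{fail}.
\end{proof}

\subsection{Scenario for validity}
Let $d=1$, $A=a\in(0,1)$ and $\varphi(t)=Ee^{it\xi_1}$. For an integer $m\ge2$
put
$$
\psi_n(t)=\prod_{0\le k<n,\ m\mid k}|\varphi(a^kt)|,\qquad
I_j=\{t:\exp(2^{j-1})\le|t|\le2\exp(2^j)\}.
$$
Consider three conditions. In the last two, $j$ is large and $t\in I_j$.

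\smallskip
{\bf (1)} $\sum_{k\ge0,\ m\nmid k}a^k\xi_{-k}$ has a density in $L^q$ for some
$q>1$.

{\bf (2)} If $|a^nt|\le\exp(2^{j-4})$, then $\psi_n(t)\le\exp(-c2^{j/2})$.

{\bf (3)} If $|a^nt|>\exp(2^{j-4})$, then $\psi_n(t)\le C\exp(-cnj2^{-j})$.

\begin{proposition}\label{valid}
Under {\bf (1)} and {\bf (2)}, every modulus satisfying \eqref{T2} is
admissible. Under {\bf (1)}--{\bf (3)}, every modulus satisfying \eqref{T3} and
$\omega_n=o(n^{-1/2})$ is admissible.
\end{proposition}

\begin{proof}
Take $T_j=2^j$ in the first case and $T_j=2^j/j$ in the second. If $t\in I_j$
and $|a^nt|>1$, then $n\le C2^j$. So in both cases
\begin{equation}\label{psi}
\psi_n(t)\le Ce^{-cn/T_j}+\exp(-c2^{j/2}),\quad t\in I_j,\ j\text{ large}.
\end{equation}

\emph{Step 1: smoothing.} Write $\|f\|_\circ=\|f\|_2+\|f\|_\infty$, with respect
to Lebesgue measure. By the spectrum of $f$ we mean the support of $\widehat f$.
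There is $\beta>0$ such that, for continuous $f$ with spectrum in a set $I$,
\begin{equation}\label{smooth}
|\mu f|\le\mu|P^nf|\le C\|f\|_\circ\sup_I\psi_n^\beta .
\end{equation}

To see this, write $X_0=Y+Y'$ with $Y=\sum_{k<n,\,m\mid k}a^k\xi_{-k}$, and put
$g(y)=Ef(y+Y)$. Then $P^nf(X_{-n})$ is a conditional expectation of $g(Y')$. We
may assume $q\le2$; let $q'$ be the conjugate exponent. By {\bf (1)}, the
density of $Y'$ is bounded in $L^q$ uniformly in $n$. Hence
$$
\mu|P^nf|\le E|g(Y')|\le C\|g\|_{q'}\le C\|g\|_2^{2/q'}\|g\|_\infty^{1-2/q'} .
$$
Since $|\widehat g|=\psi_n|\widehat f|$, \eqref{smooth} follows with
$\beta=2/q'$.

\emph{Step 2: covariances.} Let $H\in C^\omega$, $\mu H=0$. By Section
\ref{sec-stat} we may work under $P$. After multiplication by a smooth cutoff
equal to one on the support of $\mu$, we may assume that $H$ has compact
support.

Take an even real Schwartz function $\phi$ with $\widehat\phi=1$ on $[-1,1]$ and
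$\widehat\phi=0$ outside $[-2,2]$. Let $\Pi_L$ be convolution with
$e^L\phi(e^L\cdot)$. These operators are uniformly bounded in $\|\cdot\|_\circ$,
and $\|H-\Pi_LH\|_\circ\le C\omega(e^{-L})$. Put
$$
H_0=\Pi_1H,\qquad H_j=(\Pi_{2^j}-\Pi_{2^{j-1}})H,\qquad v_j=\|H_j\|_\circ .
$$
Then $H=\sum H_j$ uniformly, $H_j$ has spectrum in $I_j$ for $j\ge1$, and
$$
\Lip(H_j)\le2\exp(2^j)v_j,\qquad \sum_jT_jv_j^2<\infty,\qquad v_j=o(2^{-j/2}).
$$
The first of these is Bernstein's inequality. We claim that
\begin{equation}\label{gamma}
\gamma_{ij}:=\sum_{n\ge0}|\cov(H_i(X_0),H_j(X_n))|\le Cv_iv_j\min(T_i,T_j).
\end{equation}

Fix an integer $\ell$ with $a^\ell\le e^{-3}$. By \eqref{lipcov} with
$\varrho=a$, the terms with $n\ge\ell2^j$ contribute at most $Cv_iv_j$. So we may
assume that $j$ is large and consider only $n<\ell2^j$. Each covariance is at
most $2v_i\,\mu|P^nH_j|$. Thus \eqref{psi} and \eqref{smooth} give
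$\gamma_{ij}\le Cv_iv_jT_j$. This proves \eqref{gamma} for $i\ge j-4$.

Let $i\le j-5$ and $L=2^{j-4}$. Write $H_j=f'+f''$, where $f'=\Pi_{L'}H_j$ and
$e^{L'}=a^{-n}e^L/2$. Condition {\bf (2)} applies on the spectrum of $f'$, so
$$
|\mu(H_iP^nf')|\le Cv_iv_j2^{-j}.
$$
The function $P^nf''$ has spectrum in $\{|t|\ge e^L/2\}$. Hence $H_iP^nf''$ has
a bounded spectrum contained in
$\{|t|\ge e^{L/2}\}=\bigcup_{l\ge j-4}I_l$, and
$\|H_iP^nf''\|_\circ\le Cv_iv_j$. Apply \eqref{smooth} to this function, with a
number of steps so large that {\bf (2)} applies on its whole spectrum. We get
$$
|\mu(H_iP^nf'')|\le Cv_iv_j2^{-j}.
$$
In the same way $|\mu H_j|\le Cv_j2^{-j}$. So each of the $\ell2^j$ covariances
is at most $Cv_iv_j2^{-j}$, and \eqref{gamma} is proved.

Since $\min(T_i,T_j)\le C2^{-|i-j|/4}\sqrt{T_iT_j}$, we conclude that
$\sum_{i,j}\gamma_{ij}<\infty$. In particular, the series $B(H)$ converges
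absolutely and $B(H_0+\dots+H_i)\to B(H)$. Also,
$$
\varepsilon_i^2:=\sum_{j,l>i}\gamma_{jl}+\sup_{j>i}2^jv_j^2\longrightarrow0 .
$$

\emph{Step 3: exponential moments.} Put
$\|Y\|_{\exp}=\inf\{s>0:Ee^{|Y|/s}\le2\}$. Let $Y_1,\dots,Y_K$ be independent
and centered, with $EY_k^2\le\sigma^2$ and $\|Y_k\|_{\exp}\le D$. Then
$Ee^{sY_k}\le1+s^2\sigma^2/2+2|sD|^3$ for $|sD|\le\frac12$. Therefore, with an
absolute constant,
\begin{equation}\label{orlicz}
\|Y_1+\dots+Y_K\|_{\exp}\le C(K^{1/2}\sigma+K^{1/3}D).
\end{equation}

Fix $i$. For $j>i$ put
$$
G_j=H_{i+1}+\dots+H_j,\qquad
\Delta_j=2^{-j/2}\max_{n\le\ell2^j}\|\Sigma_n(G_j)\|_{\exp}.
$$
Cut $\Sigma_n(G_j)$ into consecutive blocks of $\ell2^j$ terms; the last block
may be shorter. In each block replace $X_r$ by $\sum_{k<\ell2^j}a^k\xi_{r-k}$
and center again. As $\Lip(G_j)\le C\varepsilon_i\exp(2^j)$, a block sum changes
by at most $C\varepsilon_i\exp(-2^j)$. The modified blocks with even numbers are
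independent, and so are those with odd numbers. Each has standard deviation at
most $C\varepsilon_i2^{j/2}$ and exponential norm at most
$2^{j/2}(\Delta_j+C\varepsilon_i)$.

For $n\le\ell2^{j+k}$ there are at most $2^k$ blocks. Moreover,
$\|G_{j+k}-G_j\|_\infty\le C\varepsilon_i2^{-j/2}$. So \eqref{orlicz} yields
$$
\Delta_{j+k}\le C2^{-k/6}\Delta_j+C(k)\varepsilon_i .
$$
Fix $k$ with $C2^{-k/6}\le\frac12$. For $i<j\le i+k$, the uniform bound on $G_j$
gives $\Delta_j\le C(k)\varepsilon_i$. By induction,
$\Delta_j\le C\varepsilon_i$ for all $j>i$.

\emph{Step 4: conclusion.} For large $n$, choose $j$ with
$2^j\le n^{2-2\alpha}<2^{j+1}$. Let $\Sigma'$ be the sum of the modified blocks
of $\Sigma_n(G_j)$. There are at most $Cn^{2\alpha-1}$ of them. Step 3 and the
Cauchy--Schwarz inequality, applied to the even and odd blocks, give
$$
E\exp\big(c|\Sigma'|/(\varepsilon_i2^{j/2})\big)\le\exp(Cn^{2\alpha-1}).
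$$
Since $\sum_{l>j}v_l=o(n^{\alpha-1})$, the sum $\Sigma_n(H-H_0-\dots-H_i)$
differs from $\Sigma'$ by $o(n^\alpha)$, uniformly. Hence, for $\eta>0$,
$$
\varlimsup_{n\to\infty}\frac1{n^{2\alpha-1}}
\log P\big(|\Sigma_n(H-H_0-\dots-H_i)|>\eta n^\alpha\big)
\le C-\frac{c\eta}{\varepsilon_i}\xrightarrow[i\to\infty]{}-\infty .
$$
Apply \eqref{dmpu} to the Lipschitz function $H_0+\dots+H_i$ at the levels
$y\pm\eta$. Letting $i\to\infty$ and then $\eta\to0$, we obtain \eqref{mdp} with
$B=B(H)$.
\end{proof}

\section{The proof of Theorem \ref{th1}}

Put $T_j=2^j$ if the eigenvalues are algebraic and $T_j=2^j/j$ otherwise. For
all large $j$ we shall construct $F_j$ satisfying \eqref{Fj} and
\begin{equation}\label{goal}
B(F_j)\ge cT_j .
\end{equation}
The average of $B(\sum\pm c_jF_j)$ over the signs equals $\sum c_j^2B(F_j)$. So
the theorem will follow from \eqref{dyadic} and Lemma \ref{hump}.

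A translation of the state space reduces the problem to $u_1=0$. The span of all
$A^ku_i$ is then a nonzero $A$-invariant subspace carrying $\mu$. Functions on
it extend to $\R^d$ by orthogonal projection. So we may assume that this
subspace is $\R^d$. By the Cayley--Hamilton theorem, the vectors with $k<d$
already span it.

\subsection{Anticoncentration of phases}

\begin{lemma}\label{anti}
For $|\tau|\ge1$, $y\in\R$ and $\eta>0$,
$$
P\big(\dz{\langle\tau,X_0\rangle-y}\le\eta\big)\le C\eta^c.
$$
\end{lemma}

\begin{proof}
Put $D_k=\max_i|\langle\tau,A^ku_i\rangle|$. The quantity
$\max_{k\le l<k+d}D_l$ lies between two constant multiples of $|A^{*k}\tau|$. So
it starts above $c$, tends to zero, and loses at most a constant factor at each
step, because $A$ is invertible. Hence there is $\rho\in(0,1)$, independent of
$\tau$, such that every interval $[\rho s,s]$, $0<s\le1$, contains some $D_k$.

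For $l=1,\dots,R$ put $s_l=(\rho/8)^l$ and choose $k_l$ with
$D_{k_l}\in[\rho s_l,s_l]$. These indices are distinct. The variable
$Y_l=\langle\tau,A^{k_l}\xi_{-k_l}\rangle$ is bounded by $s_l$. It takes the
value $0$ and a value of modulus $D_{k_l}$, each with probability at least
$\min p_i$.

Let $\eta\le\rho s_R/4$. Condition on all other noise variables and reveal
$Y_1,\dots,Y_R$ in turn. At the $l$-th step, the event in the lemma confines
$Y_l$ to an arc of $\R/\Z$ of length at most $2\eta+2\sum_{i>l}s_i<\rho s_l$.
This arc misses one of the two values. So the probability is at most
$(1-\min p_i)^R$. Taking the largest permitted $R$ proves the lemma.
\end{proof}

\subsection{Resonant frequencies}
Write $L_N=N$ in the algebraic case and $L_N=N\log N$ otherwise.

\begin{lemma}\label{reson}
Fix $C_1>0$. For large $N$ there is $t\in\R^d$ with $\log|t|\le CL_N$ such that
the vectors $t_k=A^{*k}t$, $0\le k<N$, satisfy
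$$
|t_k|\ge1,\qquad |t_k-t_l|\ge1\ \ (k\ne l),\qquad
\max_i\dz{\langle t_k,u_i\rangle}\le N^{-C_1}.
$$
\end{lemma}

\begin{proof}
The matrix $A$ is invertible and $\sup_{k\ge1}\|(I-A^k)^{-1}\|<\infty$. So the
first two properties hold whenever $|t|\ge e^{C_2N}$, for a suitable $C_2$. Fix
$t^0$ with $|t^0|=e^{C_2N}$. Dirichlet's theorem, applied to the $NJ$ numbers
$\langle t^0,A^ku_i\rangle$, gives a positive integer $n\le\exp(CN\log N)$ such
that $t=nt^0$ has the third property.

In the algebraic case $A$ is annihilated by an integer polynomial, say of degree
$r$ and with leading coefficient $b\ge1$. For $k<N$, the matrix $b^NA^k$ is then
a combination of $I,A,\dots,A^{r-1}$ with integer coefficients of size at most
$C^N$. Apply Dirichlet's theorem to the $rJ$ numbers
$\langle t^0,A^ku_i\rangle$, $k<r$, with accuracy $N^{-C_1}C^{-N}/r$. It gives
$n\le e^{CN}$, and $t=nb^Nt^0$ is as required.
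\end{proof}

\subsection{The verification of \eqref{goal}}
Let $\kappa(z)=|M^{-1}\sum_{l=1}^Me^{2\pi ilz}|^2$. We have
$$
0\le\kappa(z)\le\min\big(1,(2M\dz z)^{-2}\big),\qquad
\kappa(z)\ge\tfrac12\ \text{ if }\ \dz z\le\tfrac1{4M}.
$$
By Lemma \ref{anti}, if $M$ is a sufficiently high fixed power of $N$, then
\begin{equation}\label{kappa}
E\kappa(\langle\tau,X_0\rangle-y)\le N^{-3},\quad|\tau|\ge1,\ y\in\R .
\end{equation}
Take $t$ from Lemma \ref{reson}, with $N^{-C_1}\le1/(4MN)$.

The Fourier coefficients of $\kappa$ are nonnegative. So there is a real
centered Gaussian trigonometric polynomial $g$, independent of the chain, with
$\mathbf Eg(z)g(z')=\kappa(z-z')$. Here $\mathbf E$ denotes averaging over $g$.
Define
$$
Z(x)=\frac1{\sqrt N}\sum_{k<N}g(\langle t_k,x\rangle),\qquad F(x)=\sin Z(x).
$$
Since $\mathbf E\|g'\|_\infty^2\le CM^3$, we have
$\mathbf E\Lip(F)^2\le e^\Lambda$ with $\Lambda=CL_N$.

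The covariance of $Z$ is
$$
Q(x,y)=\frac1N\sum_{k,l<N}\kappa(\langle t_k,x\rangle-\langle t_l,y\rangle)\ge0,
$$
and
\begin{equation}\label{kernel}
\mathbf EF(x)F(y)=e^{-(Q(x,x)+Q(y,y))/2}\sinh Q(x,y)\in[0,Q(x,y)] .
\end{equation}
By \eqref{kappa}, $EQ(X_0,X_0)\le2$ and
$\mathbf E(\mu F)^2\le\iint Q\,d\mu\,d\mu\le N^{-2}$.

For $0\le n\le N/2$ and $k<N-n$, the number
$$
\langle t_k,X_n\rangle-\langle t_{k+n},X_0\rangle
=\sum_{l<n}\langle t_{k+l},\xi_{n-l}\rangle
$$
is within $1/(4M)$ of an integer. Hence $Q(X_0,X_n)\ge\frac14$. By
\eqref{kernel} and Jensen's inequality,
$$
\mathbf EEF(X_0)F(X_n)\ge e^{-2}/4,\quad |n|\le N/2.
$$
For all other $n$ this expectation is nonnegative. By \eqref{lipcov}, the terms
of $\mathbf EB(F)$ with $|n|>C\Lambda$ have total modulus at most one. Thus
$$
\mathbf EB(F)\ge e^{-2}N/4-C\Lambda N^{-2}-1 .
$$

Also $B(F)\le C\Lip(F)$, so the event $\{\Lip(F)>e^\Lambda\}$ contributes at
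most $C$ to $\mathbf EB(F)$. For large $N$, some realization of $g$ therefore
has $\Lip(F)\le e^\Lambda$ and $B(F)\ge cN$. Taking $N=\lfloor c'T_j\rfloor$ with
a small $c'$, we obtain \eqref{Fj} and \eqref{goal}. \qed

\section{The proof of Theorem \ref{th2}}

We shall use one elementary fact twice. Let $a<\frac12$, and let two index
sequences $(i_k)$ and $(i'_k)$ first differ at the place $l$. Then the
coefficient of $u_{i_l}$ in the linear form $\sum_ka^k(u_{i_k}-u_{i'_k})$ is at
least
\begin{equation}\label{transv}
a^l\,\frac{1-2a}{1-a}>0 .
\end{equation}

\subsection{Small entropy}

\begin{lemma}\label{decode}
Suppose that for all large $N$ there is a set $\Omega_N$ of noise sequences
$(\xi_{-k})_{k\ge0}$, of probability at least $1-N^{-2}$, with the following
property. Two sequences in $\Omega_N$ that differ at some $k<N$ give values of
$X_0$ at least $e^{-CN}$ apart. Then every modulus violating \eqref{T1} is
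forbidden.
\end{lemma}

\begin{proof}
Let $\eta_k$ be $\xi_k$ centered and normalized to unit variance. For Lipschitz
$G$ put
$$
\Gamma(G)=\sum_{k\ge0}EG(X_0)\eta_{-k}
=\lim_{n\to\infty}\frac1nE\Big(\Sigma_n(G)\sum_{0\le k<n}\eta_k\Big).
$$
The $k$-th term of the series is bounded by $C\Lip(G)a^k$. By the
Cauchy--Schwarz inequality, $B(G)\ge\Gamma(G)^2$.

Let $W_N=N^{-1/2}\sum_{k<N}\eta_{-k}$. On $\Omega_N$, the variable $\sin W_N$ is
a function of $X_0$ with Lipschitz constant at most $2e^{CN}$. Extend it to
$F:\R\to[-1,1]$ with the same constant. The terms of $\Gamma(F)$ with $k\ge C'N$
contribute $O(1)$. In the remaining terms we may replace $F(X_0)$ by $\sin W_N$,
at a total cost $O(1/N)$. By the central limit theorem,
$$
\Gamma(F)=\sqrt N\,E(W_N\sin W_N)+O(1)=(e^{-1/2}+o(1))\sqrt N .
$$

With $N=\lfloor c'2^j\rfloor$ we obtain $F_j$ satisfying \eqref{Fj} and
$\Gamma(F_j)\ge c2^{j/2}$. As $\Gamma$ is linear,
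$B(\sum c_jF_j)\ge c(\sum2^{j/2}c_j)^2$. Now use \eqref{dyadic} and Lemma
\ref{hump}.
\end{proof}

Let $a<\min(e^{-h},\frac12)$ and $u\in[-R,R]^J$. Fix $h'$ with
$h<h'<\log(1/a)$, and put $n=KN$, where $K$ is a large integer. Call a word
$(i_0,\dots,i_{n-1})$ typical if its probability is at least $e^{-h'n}$. There
are at most $e^{h'n}$ typical words. By Chernoff's bound, the others have total
probability at most $e^{-cn}$. The value of a word is $\sum_{k<n}a^ku_{i_k}$.

Let $\Omega_N$ consist of the sequences whose initial word is typical and is
more than $5Ra^n$ away, in value, from every typical word that differs from it
at some $k<N$. The tail of the series for $X_0$ is at most $2Ra^n$, so
$\Omega_N$ has the separation property of Lemma \ref{decode}. By
\eqref{transv},
$$
\int_{[-R,R]^J}P(\Omega_N^c)\,du\le C\big(e^{-cn}+e^{h'n}a^{n-N}\big).
$$
For large $K$ this decays exponentially in $N$. Hence
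$\sum_NN^2P(\Omega_N^c)<\infty$ for almost every $u$. Lemma \ref{decode} and
Section \ref{sec-stat} now prove part 1).

The negative statements in 2) and 3) are contained in Theorem \ref{th1}. If
$\sqrt n\,\omega_n$ is eventually monotone, \eqref{T3} forces it to tend to
zero. So it remains to verify the conditions of Proposition \ref{valid}. Given
$a>e^{-h}$, we choose $m$ with
\begin{equation}\label{m}
(m-1)h>m\log(1/a).
\end{equation}

\subsection{The verification of (1)}
Theorem A of \cite{SS} states the following. Consider finitely many maps
$x\mapsto\lambda x+b_i$, $0<|\lambda|<1$, where $\lambda$ and the $b_i$ depend
real-analytically on a parameter in a domain of $\R^l$. Suppose that no two
distinct infinite index sequences code the same point for all parameters. Then
there is a set of parameters of Hausdorff dimension at most $l-1$ outside which
the self-similar measure has a density in some $L^q$, $q>1$, whenever the
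entropy of the weights exceeds $\log(1/|\lambda|)$.

The law in {\bf (1)} is self-similar, with $\lambda=a^m$, translations
$\sum_{k=1}^{m-1}a^ku_{i_k}$ and entropy $(m-1)h$. In part 2) take $u\in\R^J$ as
the parameter, and in part 3) take $(a,u)\in(0,1)\times\R^J$. In both cases
nondegeneracy follows from \eqref{transv}, and the entropy condition is
\eqref{m}.

\subsection{The verification of (2)}\label{sec-ver2}
Put $\theta=a^{-m}$ and $w=(u_3-u_1)/(u_2-u_1)$. Null sets of $w$ and $\theta$
correspond to null sets of $u$ and $a$. With $y=t(u_2-u_1)/2\pi$,
$$
|\varphi(t)|^2=1-2\sum_{i<l}p_ip_l\big(1-\cos t(u_l-u_i)\big)
\le1-c\big(\dz y^2+\dz{wy}^2\big).
$$
So a product of $N$ consecutive factors of $\psi_n$ is at most $e^{-cD_N(y)}$.
Here $y$ corresponds to the smallest of their frequencies, and
$$
D_N(y)=\sum_{k<N}\big(\dz{y\theta^k}^2+\dz{wy\theta^k}^2\big).
$$

Let $\mathcal A(Y,s)$ be the set of $K=(K_0,\dots,K_{N-1})\in\Z^N$ lying within
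Euclidean distance $s$ of $(y\theta^k)_{k<N}$ for some $|y|\le Y$. Uniformly in
$Y\ge1$,
\begin{equation}\label{count0}
\#\mathcal A(Y,N^{1/4})\le Ye^{o(N)} .
\end{equation}
Indeed, $K$ is determined by $K_0$ and the integers $z_k=K_{k+1}-[\theta K_k]$,
where $[\cdot]$ is the nearest integer. Since
$|z_k|\le2|K_{k+1}-\theta K_k|$, we have $\sum|z_k|\le\sum z_k^2\le C\sqrt N$.
This leaves at most $(2N+1)^{C\sqrt N}$ choices of $(z_k)$.

Let $|w|\le R$, where $R\ge1$. Suppose that $D_N(y)\le\sqrt N$ for some $y$ with
$1\le|y|\le\theta^{N/4}$. The integer vectors $K$ and $K'$ nearest to
$(y\theta^k)$ and $(wy\theta^k)$ lie in $\mathcal A(R\theta^{N/4},N^{1/4})$, and
$$
|w-K'_{N-1}/K_{N-1}|\le C\theta^{-N}.
$$
By \eqref{count0}, such $w$ form a set of measure at most
$\theta^{-N/2}e^{o(N)}$. By the Borel--Cantelli lemma, for almost every $w$ and
all large $N$,
\begin{equation}\label{EK}
D_N(y)>\sqrt N\quad\text{whenever }1\le|y|\le\theta^{N/4}.
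\end{equation}

For $t\in I_j$, let $N$ be the largest integer with
$|\theta^{1-N}t|>\exp(2^{j-4})$. If $|a^nt|\le\exp(2^{j-4})$, then $\psi_n(t)$
contains the factors $|\varphi(\theta^{-k}t)|$, $k<N$. For large $j$, the
corresponding $y$ satisfies $1\le|y|\le C\exp(2^{j-4})$, whereas
$\theta^N\ge\exp(7\cdot2^{j-4})$. So \eqref{EK} applies and gives {\bf (2)}.
Part 2) is proved.

\subsection{The verification of (3)}
We now have to exclude resonances of length $N$ at frequencies as large as
$N^{cN}$. This requires a much better bound than \eqref{count0}.

\begin{lemma}\label{count}
For almost every $\theta>1$ and every integer $k\ge1$ there is $\delta>0$ such
that, with $Y=N^{\delta N}$,
$$
\#\mathcal A(Y,1)\le Y^{3/k}\quad\text{for all large }N.
$$
\end{lemma}

\begin{proof}
Let $\theta$ satisfy Theorem \ref{thA} of the Appendix, and let $\delta_0$
correspond there to $\varkappa=1/(5k^2)$. Put
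$$
\delta=\min\Big(\frac{\delta_0}3,\frac1{20k}\Big),\qquad
b=\lfloor N^{1/(4k)}\rfloor.
$$

\emph{Step 1: reduction of the radius.} Choose one element of $\mathcal A(Y,1)$
from each class modulo $b\Z^N$ that this set meets. Call the resulting set
$\mathcal D$. The sums $\sum_{i<k}b^iV_i$ with $V_i\in\mathcal D$ are pairwise
distinct and lie in $\mathcal A(b^kY,b^k)$. By \eqref{count0},
$(\#\mathcal D)^k\le Ye^{o(N)}$. If $K,K'\in\mathcal A(Y,1)$ are congruent, then
$(K-K')/b\in\mathcal A(Y,2/b)$. Hence
\begin{equation}\label{radius}
\#\mathcal A(Y,1)\le Y^{1/k}e^{o(N)}\,\#\mathcal A(Y,2/b).
\end{equation}

\emph{Step 2: a recurrence.} Let $K\ne0$ be an integer vector within $2/b$ of
$(y\theta^n)_{n<N}$, where $|y|\le Y$. Let $r$ be the least integer for which
some nonzero $(q_0,\dots,q_r)$ satisfies
$$
\sum_{i=0}^rq_iK_{n+i}=0,\quad 0\le n<N-r .
$$
Counting equations gives $1\le r\le(N+1)/2$. Take the $q_i$ to be coprime
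integers. Put $q(z)=\sum q_iz^i$, and let $\mathsf M(q)$ be its Mahler measure
(see the Appendix).

By the minimality of $r$, the vectors $K^{(i)}=(K_i,\dots,K_{i+N-r})$,
$0\le i<r$, are linearly independent in $\Z^{N-r+1}$. They are orthogonal to the
lattice $\mathcal L$ generated by the coefficient vectors of $z^nq(z)$,
$0\le n\le N-2r$. This lattice has the complementary rank $N-2r+1$, and it is
primitive by Gauss's lemma.

For a monic real polynomial $f$, the coefficient vector of $fq$ has length at
least $\mathsf M(fq)\ge\mathsf M(q)$. By Gram--Schmidt orthogonalization, the
covolume of $\mathcal L$ is thus at least $\mathsf M(q)^{N-2r+1}$. A primitive
sublattice of the integer lattice and its orthogonal lattice have equal
covolumes. So Hadamard's inequality gives
$$
\mathsf M(q)^{N-2r+1}\le|K^{(0)}|\prod_{i=1}^{r-1}|K^{(i)}-\theta K^{(i-1)}|
\le C^NYb^{-r}.
$$
Since $\mathsf M(q)\ge1$, for large $N$ we get $r\le5k\delta N\le N/4$. It then
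follows that $\mathsf M(q)\le N^{3\delta}$.

\emph{Step 3: the size of $y$.} By Theorem \ref{thA},
$|q(\theta)|\ge N^{-\varkappa r}\ge Y^{-1/k}$. On the other hand, the recurrence
at $n=0$ gives
$$
|yq(\theta)|\le\sum|q_i|\le2^r\mathsf M(q).
$$
Therefore $|y|\le C^NY^{1/k}$, and \eqref{count0} yields
$\#\mathcal A(Y,2/b)\le C^NY^{1/k}$. Insert this into \eqref{radius} and note
that $C^N=Y^{o(1)}$.
\end{proof}

Apply the lemma with $k=1500$, and let $|w|\le R$. Suppose that $D_N(y)\le1$ for
some $y$ with $Y^{1/200}\le|y|\le Y^{1/2}$. For large $N$, the integer vectors
$K$ and $K'$ nearest to $(y\theta^n)$ and $(wy\theta^n)$ lie in
$\mathcal A(Y,1)$, and $|w-K'_0/K_0|\le CY^{-1/200}$. Such $w$ form a set of
measure at most $CY^{1/250-1/200}$, which is summable in $N$. So for almost every
$w$ and all large $N$,
\begin{equation}\label{window}
D_N(y)>1\quad\text{whenever }Y^{1/200}\le|y|\le Y^{1/2}.
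\end{equation}

For large $j$, take the least $N$ with $\log Y\ge2^{j+2}$. Then
$\log Y\le2^{j+3}$ and $N\le C2^j/j$. Let $t\in I_j$ and
$|a^nt|>\exp(2^{j-4})$. Every factor of $\psi_n(t)$ has its $y$ in the range of
\eqref{window}. Grouping the factors $N$ at a time, we obtain
$$
\psi_n(t)\le\exp\big(-c\lfloor n/(mN)\rfloor\big).
$$
This gives {\bf (3)}, and part 3) is proved. \qed

\section{Bernoulli examples}\label{sec-ex}

The first two tests can be seen on explicit chains. Let $X_n=aX_{n-1}+\xi_n$,
where $\xi_n=\pm1$ with equal probabilities.

\begin{theorem}
For $0<a\le\frac12$, a modulus is admissible if and only if it satisfies
\eqref{T1}. For $a=2^{-1/4}$, it is admissible if and only if it satisfies
\eqref{T2}.
\end{theorem}

\begin{proof}
For $a\le\frac12$, let $\Omega_N$ be the event that $\xi_{-N},\dots,\xi_{-2N}$
are not all equal. If two such sequences first differ at $k<N$, their values of
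$X_0$ differ by at least
$$
2a^k-2\sum_{l>k}a^l+2a^{2N}\ge2a^{2N}.
$$
So Lemma \ref{decode} gives the necessity. The sufficiency is in Section
\ref{sec-stat}.

For $a=2^{-1/4}$, the necessity follows from Theorem \ref{th1}. For the
sufficiency take $m=2$. The terms with $k\equiv1\pmod4$ add up to a uniform
random variable, so {\bf (1)} holds. Put $y=2^{1-l}t$. The identity
$\prod_{k<l}\cos(2^{-k}t)=2^{-l}\sin(2t)/\sin y$ gives, for $|y|\ge1$,
$$
\psi_{4l}(t)\le\frac{2^{-l}}{\max(|\sin y|,|\sin(y/\sqrt2)|)}
\le C2^{-l}|y|\le\frac{Cy^2}{|t|}.
$$
The second inequality holds because $\sqrt2$ is badly approximable. For
$t\in I_j$, take the largest $l$ with $|2^{-l}t|>\exp(2^{j-4})$. Then
$\psi_{4l}(t)\le C\exp(2^{j-3}-2^{j-1})$. Since $\psi_n$ is nonincreasing in $n$,
{\bf (2)} follows, and Proposition \ref{valid} applies.
\end{proof}

\appendix
\section{Polynomials of small Mahler measure}

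For $q(z)=q_n\prod_{i=1}^n(z-z_i)$, the Mahler measure is
$\mathsf M(q)=|q_n|\prod_i\max(1,|z_i|)$. It is multiplicative, and it is at
least one for nonzero integer polynomials. It also satisfies
$$
2^{-n}\sum|q_i|\le\mathsf M(q)\le\Big(\sum|q_i|^2\Big)^{1/2}.
$$

\begin{theorem}\label{thA}
Almost every real $\theta$ has the following property. For each $\varkappa>0$
there is $\delta_0>0$ such that, for all large $N$,
$$
|q(\theta)|\ge N^{-\varkappa\deg q}
$$
for every nonzero $q\in\Z[z]$ with $\deg q\le N$ and
$\mathsf M(q)\le N^{\delta_0}$.
\end{theorem}

\begin{proof}
It suffices to treat a fixed $\varkappa$, a bounded interval of $\theta$, and
$N$ running over the powers of two. By multiplicativity we may take $q$
irreducible, of degree $n\ge1$. Let $\delta_0<1$, $M=N^{\delta_0}$ and
$R=N^{\sqrt{\delta_0}}$.

\emph{Step 1: counting.} We show that, for large $N$ and $1\le n\le N$, there are
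at most $N^{13\sqrt{\delta_0}\,n}$ integer polynomials of degree $n$ with
$\mathsf M(q)\le M$.

Suppose that two of them have the same leading coefficient and first differ in
the coefficient of $z^{n-k}$. By Newton's identities, their power sums
$\sum_iz_i^k$ differ by at least $k/M$.

Call a root large if $|z_i|^n>R$. There are at most $\sqrt{\delta_0}\,n$ large
roots. We record the following data:

- the leading coefficient;

- for each large root, the integer $b_i=\lceil n\log_2|z_i|\rceil$, and its real
and imaginary parts rounded towards zero to multiples of $2^{-b_i}/(20nM)$;

- for each $k\le n$, the sum of the $k$-th powers of the other roots, to within
$k/(10M)$. This sum is a real number in $[-nR,nR]$.

These data determine the $k$-th power sum to within $k/(5M)$. Hence they
determine $q$. Since $2^{\sum b_i}\le(2M)^n$, there are at most $(2M)^n$ lists
$(b_i)$. A large root has at most $(41nM^22^{b_i})^2$ possible records. The
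number of all records is therefore at most
$$
2M\,(2M)^{3n}\,(41nM^2)^{2\sqrt{\delta_0}\,n}\prod_{k=1}^n\frac{12nRM}k
\le N^{13\sqrt{\delta_0}\,n}.
$$

\emph{Step 2: a small value forces a close root.} Put $r=\lceil6/\varkappa\rceil$
and $d_i=\min(1,|\theta-z_i|)$, numbered so that $d_1\le\dots\le d_n$. The
Vandermonde determinant of the roots equals $\det(f_k(z_i))$, where
$$
f_k(z)=(z-\theta)^{\min(k,r)}z^{\max(k-r,0)},\quad 0\le k<n.
$$
We have
$$
|f_k(z_i)|\le(1+|\theta|)^r\max(1,|z_i|)^{n-1}d_i^{\min(k,r)}.
$$
The discriminant of $q$ is a nonzero integer. Expanding the determinant, we get
for large $N$
$$
1\le|q_n|^{n-1}|\det(f_k(z_i))|
\le n!\,(1+|\theta|)^{rn}M^{n-1}\prod_{i>r}d_i^{\,r}
\le N^{3n}\prod_{i>r}d_i^{\,r}.
$$
So $\prod_{i>r}d_i\ge N^{-\varkappa n/2}$. Also $\prod_id_i\le|q(\theta)|$.
Hence $|q(\theta)|<N^{-\varkappa n}$ implies that $\theta$ is within
$N^{-\varkappa n/(2r)}$ of a root of $q$.

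\emph{Step 3.} Choose $\delta_0$ with $13\sqrt{\delta_0}\le\varkappa/(4r)$. By
Steps 1 and 2, the exceptional $\theta$ for a given large $N$ form a set of
measure at most
$$
\sum_{n\ge1}2nN^{-\varkappa n/(4r)}\le CN^{-\varkappa/(4r)}.
$$
This is summable over the powers of two, and the Borel--Cantelli lemma completes
the proof.
\end{proof}

\end{document}
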